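# EXACT RESOURCE ALLOCATION WITH NONSEPARABLE DOUBLING COSTS USING LINEARLY MANY RELAXATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Hax solve a separable convex knapsack problem with $n$ bounded variables exactly through at most $n$ relaxations, in which every bound is either fixed or dropped. We show that linearly many relaxations also suffice with any number of resource constraints and a nonseparable cost. The nonlinear part of the cost must be differentiable, strictly convex, and doubling with a known constant $C$. A randomized algorithm then needs, in expectation, at most $27n+4$ relaxations, $O(n^2)$ line searches and $O(n^3\log^2C)$ evaluations of the cost and its gradient. These bounds do not depend on the constraint data or on degeneracy. The method extends to all polyhedra and has a deterministic version with polynomially many calls. Only calls involving the cost are counted; the remaining work is exponential in general.

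## 1. INTRODUCTION

This paper gives an exact method for the problem

$$(N):\qquad \min\ f(x)+c\cdot s$$

$$Aw=P, \tag{1}$$

$$a_i\cdot w\le b_i\qquad i=1,\dots,m, \tag{2}$$

where $w=(x,s)\in\mathbb R^n$ and $x\in\mathbb R^d$. The function $f$ is differentiable and strictly convex on $\mathbb R^d$. The vector $s$ holds the variables that enter the cost linearly, and may be absent. All data are arbitrary real numbers. We assume that $(N)$ has an optimal solution. Its $x$-part $x^*$ is then unique.

We need one further assumption. Write

$$D(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y),\qquad \varphi_y(v)=D(y+v,y).$$

We call $f$ *doubling with constant $C$* if, for all $y$ and $v$,

$$\varphi_y(2v)\le C\varphi_y(v), \tag{3}$$

$$\varphi_y(Cv)\ge 2C\varphi_y(v). \tag{4}$$

These are the $\Delta_2$ and $\nabla_2$ conditions of Orlicz theory, required at every base point. They refer to no norm and no units of measurement. The following costs satisfy them (Theorem 8).

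a) Costs whose Hessian lies between $Q$ and $\kappa Q$ for some positive definite $Q$, with $C=4\kappa$. The matrix $Q$ need not be known. The lot-size cost $SD/x+hx/2$ of production planning, with $0<l\le x\le u$, is of this type with $\kappa=(u/l)^3$, once it is continued quadratically outside its bounds.

b) Convex polynomials of degree $q$, with $C=8^q$ whatever their coefficients.

c) Powers $|a\cdot x-b|^p$ with $p>1$, with $C$ depending only on $p$.

d) Nonnegative combinations of such terms, with the largest of their constants.

The cost is a black box, reached through three operations.

- An *evaluation* returns $f(y)$ and $\nabla f(y)$.
- A *line search* returns the $t>0$ with $\varphi_y(tv)=r$, for given $y$, $v\ne0$ and $r>0$.
- A *relaxation* solves the problem $N(J)$ obtained from $(N)$ by making the inequalities $i\in J$ equations and dropping the others.

Let $L$ be the number of sets $J$ that can occur, as defined in section 2. Then $\ln L\le\min\{m,\ n\ln(m+1)\}$, and $L\le3^n$ when (2) consists of bounds. Given $C$, our algorithm finds an exact optimal solution with an expected number of at most

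$$24\ln L+4\ \text{ relaxations},\quad O(d\log L)\ \text{ line searches},\quad O(d^2\log^2C\,\log L)\ \text{ evaluations}.$$

Here and below, $\log L$ inside $O(\cdot)$ stands for $1+\log L$.

Earlier polynomial bounds of this kind rely on separability. Bitran and Hax [2] treat one resource constraint, and their method has a large literature [11]. Végh [15] treats network flows, given oracles for auxiliary problems that include the relaxations. Cui, Li and Miao [6] treat separable quadratics, in time that depends on the encoding of the constraint matrix. Hochbaum [10] showed that already for cubic costs, arithmetic and comparisons alone cannot give a strongly polynomial algorithm. Some operation such as a relaxation is therefore needed.

For nonseparable costs, the best bounds we know that are free of the data are subexponential, and come from the methods of Gärtner [8] and related work. In the abstract setting of acyclic unique sink orientations, a superpolynomial number of steps is necessary [1]. Approximate methods identify the active constraints under nondegeneracy [4], but the accuracy they require grows without bound as slacks or multipliers approach zero. We know of no earlier polynomial bound, even for class a), that depends on the cost alone.

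Our algorithm does not fix one variable at a time. It keeps a list of candidate active sets and solves the relaxations of two random members. The distance between the two solutions supplies a length scale. An approximate computation at that scale then eliminates, with constant probability, a fixed fraction of the list, without solving the eliminated relaxations.

Three ingredients are borrowed. The use of an exact solution to pass over many scales appears in [14] and [15]. Progress through random samples is in the spirit of [5]. The fact that doubling makes $D$ a quasi-metric is familiar from the Monge–Ampère equation [7], [9]; we prove the version we need.

The result has two limitations. It bounds the number of calls and not the running time, since the list may be exponentially long. It also does not cover all convex costs. Whether polynomially many calls suffice without (3) and (4) is not settled here.

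## 2. THE ALGORITHM

Conditions (3) and (4) remain true when $C$ is increased, because $\varphi_y(tv)/t$ is nondecreasing in $t>0$. We may therefore assume that $C=2^k$ for an integer $k\ge2$. Put

$$M=C^{4d},\qquad \Gamma=C^{12dk},\qquad \rho(x,y)=\max\{D(x,y),D(y,x)\}.$$

Let $h(x)$ be the minimum of $c\cdot s$ subject to (1) and (2), with $h(x)=+\infty$ if no $s$ is feasible. Since $(N)$ has an optimal solution, $h$ never equals $-\infty$. It is a known polyhedral convex function, and $x^*$ minimizes $F=f+h$. A point $x$ equals $x^*$ if and only if it minimizes $z\mapsto\nabla f(x)\cdot z+h(z)$. Thus one evaluation and linear programming test optimality and recover $s$.

For $J\subseteq\{1,\dots,m\}$ define the affine sets

$$X_J=\{x:\ (x,s)\text{ is feasible in }N(J)\text{ for some }s\},$$

$$G_J=\{g:\ (g,c)\text{ is in the span of the rows of }A\text{ and the }a_i,\ i\in J\}.$$

We call $J$ a *candidate* if $|J|\le n$ and both sets are nonempty. This property does not involve $f$. Let $L$ be the number of candidates. When (2) consists of bounds $l_j<u_j$, no candidate contains both bounds of a variable, so $L\le 3^n$.

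For every $g\in G_J$, the function $g\cdot x+c\cdot s$ is constant on the feasible set of $N(J)$. Hence $N(J)$ amounts to minimizing $f(x)-g\cdot x$ over $X_J$. By (4), $f$ grows faster than any linear function. The minimizer $x_J$ therefore exists and is unique, and the Kuhn–Tucker conditions give

$$x=x_J\quad\Longleftrightarrow\quad x\in X_J\ \text{ and }\ \nabla f(x)\in G_J. \tag{5}$$

By the Kuhn–Tucker conditions for $(N)$ and Carathéodory's theorem, some candidate $J^*$ has $x_{J^*}=x^*$.

The algorithm examines the cost near a point $y$, at a level $r>0$, through a *frame at $(y,r)$*. Write $\varphi=\varphi_y$. For $i=1,\dots,d$, choose a nonzero direction orthogonal to $p_1,\dots,p_{i-1}$. Scale it by a line search to a vector $v_i$ with $\varphi(v_i)=r$, and put $p_i=\nabla\varphi(v_i)$.

The matrix $(p_i\cdot v_j)$ is lower triangular. By convexity, $p_i\cdot v_i\ge\varphi(v_i)=r$. So the $v_i$ form a basis, and they define the dual norms

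$$\Big\|\sum_i t_iv_i\Big\|=\sum_i|t_i|,\qquad \|g\|_*=\max_i|g\cdot v_i|.$$

A candidate $J$ *passes the test at $(y,r)$* if there are $x\in X_J$ and $g\in G_J$ with

$$\|x-y\|\le M,\qquad \|g-\nabla f(y)\|_*\le C^3r. \tag{6}$$

Once the frame is built, testing any number of candidates requires no further call.

### The Algorithm

*Initialization:* Let $\mathcal J^1$ be the list of all candidates.

*Iteration $\beta$* ($\beta=1,2,3,\dots$)

*Step 1:* Draw $J_1$ and $J_2$ independently and uniformly from $\mathcal J^\beta$. Solve $N(J_1)$ and $N(J_2)$. If either solution is optimal in $(N)$, stop. Otherwise put $y=x_{J_1}$ and $r=\rho(x_{J_1},x_{J_2})$.

*Step 2:* If $r=0$, delete every $J$ with $y\in X_J$ and $\nabla f(y)\in G_J$, and end the iteration.

*Step 3:* Put $R=C^9\Gamma r$ and $\varepsilon=r/(C^{11}\Gamma)$. Build a frame at $(y,R)$, and let $Z=\{x:\|x-y\|\le M\}$ in its norm. If $h=+\infty$ throughout $Z$, go to step 5. Otherwise find $\hat x\in Z$ with
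$$F(\hat x)\le\min_ZF+\varepsilon .$$
If $\rho(\hat x,y)\le C^5\Gamma r$, go to step 4. If not, go to step 5.

*Step 4:* Delete every candidate that fails the test at $(\hat x,C\varepsilon)$, and end the iteration.

*Step 5:* Delete every candidate that passes the test at $(y,r)$, and end the iteration.

The candidates that remain form $\mathcal J^{\beta+1}$.

To prove that the algorithm is correct, we first show that the test estimates the distance from $y$ to $x_J$, although $x_J$ has not been computed.

**Lemma 1:** Fix $y$ and write $\varphi=\varphi_y$. For all $v,w,x,z$,

a) $\nabla\varphi(v)\cdot w\le C\max\{\varphi(v),\varphi(w)\}$;

b) $\rho(x,y)\le C\,D(x,y)$;

c) $\varphi(-v)\le C^2\varphi(v)$;

d) $\rho(x,z)\le C^4\max\{\rho(x,y),\rho(y,z)\}$.

*Proof:* a) Since $\varphi$ is convex and nonnegative,
$$\nabla\varphi(v)\cdot w\le\varphi(v+w)\le\tfrac12\varphi(2v)+\tfrac12\varphi(2w).$$
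Now apply (3).

b) We have
$$D(y,y+v)=\nabla\varphi(v)\cdot v-\varphi(v). \tag{7}$$
By a), this is at most $C\varphi(v)$.

c) Since $\nabla\varphi(v)\cdot v\ge\varphi(v)$,
$$D(y-v,y+v)=\varphi(-v)-\varphi(v)+2\nabla\varphi(v)\cdot v\ge\varphi(-v).$$
By (3) at the base point $y+v$, the left side is at most $C\,D(y,y+v)$. By b), this is at most $C^2\varphi(v)$.

d) Let $\mu=\max\{\varphi(v),\varphi(w)\}$. By (7) and parts a)–c),
$$D(y+w,y+v)=\varphi(w)+D(y,y+v)+\nabla\varphi(v)\cdot(-w)\le(1+C+C^3)\mu\le C^4\mu .$$
The same bound holds with $v$ and $w$ exchanged. ∎

**Lemma 2:** Let $\ell=4dk+3k+1$. A frame at $(y,r)$ has the following properties, where $\varphi=\varphi_y$.

a) If $\varphi(v)\le r$, then $\|v\|<M$ and $\|\nabla\varphi(v)\|_*\le C^3r$.

b) If $\|v\|\le M$, then $\varphi(v)\le C^{4dk+2}r\le\Gamma r$.

c) If $\|v\|\ge C^\ell M$, then $\varphi(v)\ge2C^3r\|v\|$.

*Proof:* a) By Lemma 1a) and c),
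$$|\nabla\varphi(u)\cdot u'|\le C^3r\qquad\text{whenever }\varphi(u)\le r\text{ and }\varphi(u')\le r. \tag{8}$$
Taking $u=v$ and $u'=v_i$ gives the second claim.

For the first claim, write $v=\sum_jt_jv_j$ and $\sigma_i=1+\sum_{j\le i}|t_j|$. We have $p_i\cdot v=\sum_{j\le i}t_j\,p_i\cdot v_j$ and $p_i\cdot v_i\ge r$. So (8) gives $|t_i|\le C^3\sigma_{i-1}$. Hence $\|v\|<\sigma_d\le(1+C^3)^d\le M$.

b) The unit ball is the convex hull of the vectors $\pm v_i$. By Lemma 1c), $\varphi\le C^2r$ on it. Since $M=2^{4dk}$, the claim follows from $4dk$ applications of (3).

c) By a), $\varphi>r$ on the sphere of radius $M$. By convexity, $\varphi(u)\ge r\|u\|/M$ whenever $\|u\|\ge M$. Take $u=v/C^\ell$ and apply (4) $\ell$ times:
$$\varphi(v)\ge(2C)^\ell\varphi(u)\ge2^\ell r\|v\|/M=2C^3r\|v\|.\qquad∎$$

**Theorem 3:** Let $J$ be a candidate.

a) If $D(x_J,y)\le r$, then $J$ passes the test at $(y,r)$.

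b) If $J$ passes the test at $(y,r)$, then $D(x_J,y)\le\Gamma r$.

*Proof:* a) By (5) and Lemma 2a), the pair $x=x_J$, $g=\nabla f(x_J)$ satisfies (6).

b) Let $x$ and $g$ satisfy (6). Put $v=x_J-y$, $w=x-y$ and $a=g-\nabla f(y)$. The point $x_J$ minimizes $f(z)-g\cdot z$ over $z\in X_J$, and $x\in X_J$. With Lemma 2b) this gives
$$\varphi(v)-a\cdot v\ \le\ \varphi(w)-a\cdot w\ \le\ Br,\qquad B=C^{4dk+2}+C^3M.$$
Moreover $|a\cdot v|\le C^3r\|v\|$.

If $\|v\|\ge C^\ell M$, Lemma 2c) gives $|a\cdot v|\le\varphi(v)/2$, so $\varphi(v)\le2Br$. Otherwise $\varphi(v)\le Br+C^{\ell+3}Mr$.

Since $k\ge2$, each of the exponents $4dk+2$, $4d+3$ and $\ell+3+4d$ is at most $11dk$. In both cases $\varphi(v)\le4C^{11dk}r\le\Gamma r$. ∎

Part b) uses no property of the constraints. This is why their data will not appear in the final bounds.

The next lemma uses the center of gravity method, in the following form (see [3], Theorem 2.1 and its proof). Suppose a convex function varies by at most $V$ on a compact convex set of dimension at most $d$. Then $t$ evaluations of the function and a subgradient yield a point within $V(1-1/e)^{t/d}$ of the minimum value.

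**Lemma 4:** The point $\hat x$ of step 3 can be found with $O(d^2k^2)$ evaluations. If $\bar x$ minimizes $F$ over $Z$, then $\rho(\hat x,\bar x)\le C\varepsilon$.

*Proof:* Put $\psi(x)=h(x)+\nabla f(y)\cdot(x-y)$, so that
$$F(x)=f(y)+\varphi_y(x-y)+\psi(x).$$
By Lemma 2b), $0\le\varphi_y(x-y)\le\Gamma R$ on $Z$. Hence $\bar x$ lies in the known polytope
$$Z'=\{x\in Z:\ \psi(x)\le\min\nolimits_Z\psi+\Gamma R\},$$
and $F$ varies by at most $2\Gamma R$ on $Z'$.

Apply the center of gravity method to $F$ in the affine hull of $Z'$. Values and subgradients of $h$ come from linear programs. Since $2\Gamma R/\varepsilon=2C^{20}\Gamma^3$, it takes $O(d\log\Gamma)=O(d^2k^2)$ evaluations.

Optimality of $\bar x$ over $Z$ gives $\nabla f(\bar x)\cdot(\hat x-\bar x)+h(\hat x)-h(\bar x)\ge0$. Therefore
$$D(\hat x,\bar x)\le F(\hat x)-F(\bar x)\le\varepsilon,$$
and Lemma 1b) completes the proof. ∎

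**Theorem 5:** Suppose that $y\ne x^*$ and $r\ge0$. Steps 2–5 never delete $J^*$. Furthermore:

a) if the iteration ends in step 2 or 5, every $J$ with $\rho(x_J,y)\le r$ is deleted;

b) if it ends in step 4, every remaining $J$ has $\rho(x_J,x^*)\le r/C^5$.

*Proof:* By (5), step 2 deletes exactly the candidates with $x_J=y$. These do not include $J^*$.

Suppose step 4 is reached. By Lemmas 4 and 1d),
$$\rho(\bar x,y)\le C^4\max\{C\varepsilon,\ C^5\Gamma r\}=R.$$
By Lemma 2a), $\bar x$ is interior to $Z$. It is thus a local minimizer of the convex function $F$, and so $\bar x=x^*$. Hence $\rho(x^*,\hat x)\le C\varepsilon$, and $J^*$ passes the test at $(\hat x,C\varepsilon)$ by Theorem 3a).

Any $J$ that passes this test has $\rho(x_J,\hat x)\le C^2\Gamma\varepsilon$, by Theorem 3b) and Lemma 1b). Lemma 1d) then gives
$$\rho(x_J,x^*)\le C^6\Gamma\varepsilon=r/C^5 .$$

Suppose step 5 is reached. We claim that $D(x^*,y)>\Gamma r$. If not, then $D(x^*,y)\le R$, so $x^*\in Z$ by Lemma 2a). Then $\hat x$ was computed, $\bar x=x^*$, and
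$$\rho(\hat x,y)\le C^4\max\{C\varepsilon,\ C\Gamma r\}=C^5\Gamma r.$$
The algorithm would have gone to step 4, which proves the claim. By Theorem 3b), $J^*$ fails the test at $(y,r)$ and is kept. Part a) follows from Theorem 3a). ∎

**Theorem 6:** Let $f$ be differentiable, strictly convex and doubling with a known constant $C$, and let $(N)$ have an optimal solution. The algorithm stops with an exact optimal solution. The expected number of iterations is at most $12\ln L+2$. Each iteration uses two relaxations, at most $2d$ line searches and $O(d^2\log^2C)$ evaluations.

*Proof:* An iteration builds at most two frames, so its cost follows from Lemma 4. By Theorem 5 the list always contains $J^*$.

Write $\gamma(J)=\rho(x_J,x^*)$, and consider two parts of the current list:
$$U=\{J:\ \rho(x_J,x_{J_1})\le\rho(x_{J_2},x_{J_1})\},$$
$$W=\{J:\ \gamma(J)\ge\max\{\gamma(J_1),\gamma(J_2)\}\}.$$

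Suppose the algorithm does not stop. If the iteration ends in step 2 or 5, all of $U$ is deleted. If it ends in step 4, all of $W$ is deleted. Indeed, Lemma 1d) gives $r\le C^4\max\{\gamma(J_1),\gamma(J_2)\}$, so by Theorem 5b) every remaining $J$ has
$$\gamma(J)\le\max\{\gamma(J_1),\gamma(J_2)\}/C<\max\{\gamma(J_1),\gamma(J_2)\}.$$
Both sets are nonempty, so the algorithm is finite.

Let $\theta$ be any real function on the list, and let $J'$ be a uniformly drawn member. With probability at least $7/8$, the set $\{J:\theta(J)\le\theta(J')\}$ contains at least one eighth of the list.

Apply this first with $\theta(J)=\rho(x_J,x_{J_1})$ and $J'=J_2$, conditionally on $J_1$. Apply it twice more with $\theta=-\gamma$, for $J'=J_1$ and for $J'=J_2$. With probability at least $5/8$, each of $U$ and $W$ contains at least one eighth of the list. In that event the iteration either stops or deletes at least one eighth of the list, whichever branch it takes.

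This event can occur at most $\ln L/\ln(8/7)+1$ times. The expected number of iterations is therefore at most
$$\frac85\left(\frac{\ln L}{\ln(8/7)}+1\right)\le12\ln L+2.\qquad∎$$

For bounded variables $L\le3^n$, so the expected number of relaxations is at most $27n+4$. This holds for any number of resource constraints (1).

Randomness can be removed at a polynomial price. We use the following bound [12]: $\sigma$ polynomials of degree at most $\delta$ in $\nu$ real variables have at most $(O(\sigma\delta))^\nu$ sign patterns.

**Theorem 7:** Under the assumptions of Theorem 6, a deterministic algorithm solves $(N)$ exactly in $O(\log L)$ iterations. Each uses $O(d^2(d+\log L))$ relaxations, at most $2d$ line searches and $O(d^2(\log^2C+d+\log L))$ evaluations.

*Proof:* Let $\mathcal S$ be the family of all sets of candidates that can be selected by the condition in step 2 or by a test (6). Here the point, the gradient, the basis and the level are regarded as $\nu=d^2+2d+1$ free parameters.

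For fixed $J$, each condition asks whether two linear systems are solvable. They have $O(d)$ rows and unknowns, and their coefficients have degree at most two in the parameters. Solvability is determined by the signs of the subdeterminants of the augmented matrices. These are $2^{O(d)}$ polynomials of degree $O(d)$. Hence
$$\log|\mathcal S|=O(d^2(d+\log L)).$$

By Hoeffding's inequality and a union bound, there is a multiset of $t=O(d^2(d+\log L))$ members of the current list with the following property: every $S\in\mathcal S$ has a share of the multiset within $1/8$ of its share of the list. The family $\mathcal S$ can be listed by quantifier elimination, so exhaustive search finds such a multiset without any call.

Replace step 1 as follows. Solve the $t$ relaxations, and stop if one is optimal. Otherwise choose one solution $y$ and a number $r\ge0$ such that at least $t/2$ of the solutions $x$ satisfy $\rho(x,y)\le r$. Make the choice so that $r$ is as small as possible.

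If the iteration ends in step 2 or 5, the deleted set contains at least half of the multiset, by Theorem 5a). It thus contains at least $3/8$ of the list.

If it ends in step 4, then $r>0$. By Theorem 5b) and Lemma 1d), any two remaining members have solutions at $\rho$-distance at most $r/C<r$. By the choice of $r$, fewer than half of the multiset remain, and so at most $5/8$ of the list remains. ∎

Knowledge of $C$ is not essential. Run the algorithm of Theorem 7 with $k=2,4,8,\dots$. Abandon a run if its list becomes empty or it exceeds the iteration bound. All steps are defined for every $k$, and an answer is accepted only after the optimality test. The number of calls grows by a factor $O(1+\log\log C)$.

We close this section by verifying the examples of section 1. Individual terms need only be convex, provided that their sum is strictly convex.

**Theorem 8:** Conditions (3) and (4) hold in the following cases.

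a) $Q\preceq\nabla^2f\preceq\kappa Q$ everywhere, with $C=4\kappa$.

b) $f$ is a convex polynomial of degree at most $q$, where $q\ge2$, with $C=8^q$.

c) $f(t)=|t|^p$ with $p>1$, with $C$ depending only on $p$.

d) $f$ is obtained by affine substitutions and nonnegative combinations from convex functions that satisfy (3) and (4) with constant $C$. The constant remains $C$.

*Proof:* a) Both conditions follow from $\frac12v^TQv\le\varphi_y(v)\le\frac\kappa2v^TQv$.

b) The polynomial $\pi(t)=\varphi_y(tv)$ has degree at most $q$. It is nondecreasing for $t\ge0$, and $\pi(0)=\pi'(0)=0$. We use two classical inequalities [13]. A polynomial of degree at most $q$ that is bounded in absolute value by $H$ on $[0,T]$

- is at most $HT_q(3)\le6^qH$ at $2T$, where $T_q$ is the Chebyshev polynomial;
- has derivative at most $2q^2H/T$ in absolute value on $[0,T]$.

The first, with $T=1$, gives (3). Apply the second twice with $T=8^q\ge4q^4$:
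$$\pi(1)\le\tfrac12\max_{[0,T]}|\pi''|\le2q^4\pi(T)/T^2\le\pi(T)/(2T).$$
This is (4).

c) By homogeneity, the ratio $\varphi_y(2v)/\varphi_y(v)$ depends only on $y/v$. It is continuous in $y/v$ and tends to $4$ at $\pm\infty$. So (3) holds with some constant $C_0\ge4$ depending only on $p$.

The proof of Lemma 1b) uses only (3). Applied with the two points exchanged, it gives $\varphi_y(v)\le C_0D(y,y+v)$. By (7), this means
$$v\,\varphi_y'(v)\ge(1+1/C_0)\,\varphi_y(v).$$
Integrating, $\varphi_y(tv)\ge t^{1+1/C_0}\varphi_y(v)$ for $t\ge1$. Hence $C=2^{C_0}$ satisfies both conditions.

d) The remainder $\varphi_y$ is linear in $f$ and is compatible with affine substitution. ∎

## 3. COMPUTATIONAL REQUIREMENTS

No numerical experiments were run. Table 1 specializes Theorems 6 and 8 to problems with $n$ bounded variables and any number of resource constraints. In each row $f$ is assumed strictly convex, and the entries are expected numbers of calls. For general inequalities (2), multiply the $O(\cdot)$ bounds by $\log(m+2)$; the number of relaxations is then $O(n\log(m+2))$.

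**Table 1**

| Nonlinear part of the cost | Relaxations | Line searches | Evaluations |
|---|---|---|---|
| Hessian between $Q$ and $\kappa Q$ | $\le27n+4$ | $O(n^2)$ | $O(n^3\log^2(2\kappa))$ |
| Polynomial of degree $q$ | $\le27n+4$ | $O(n^2)$ | $O(n^3q^2)$ |
| Weighted sum of any number of terms $\lvert a\cdot x-b\rvert^p$, fixed $p>1$ | $\le27n+4$ | $O(n^2)$ | $O(n^3)$ |

For polynomial costs, a line search reduces to $q+1$ evaluations and one univariate equation. If the degree is fixed, the whole polynomial can be learned from polynomially many evaluations. The second row is therefore of interest when the degree grows with $n$, so that the cost may have exponentially many unknown coefficients.

For a sum of one-variable costs with positive continuous second derivatives on their intervals, continue each term quadratically outside its interval. Theorem 8a) and d) then apply, with $\kappa$ the largest ratio between two second derivatives of a single term. Ratios between different activities play no role. The relaxations in this case are those of the continued cost.

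Between calls, the algorithm of Theorem 6 solves linear programs for every candidate on the list and computes centers of gravity of polytopes. It is thus not a practical replacement for the method of [2] on separable knapsack problems. It shows that for doubling costs, the number of nonlinear subproblems can be kept linear in $n$, however the resource constraints are coupled and however degenerate the optimum is.

## REFERENCES

1. J. Baligács, Y. Disser, and N. Mosis, "Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time", arXiv:2612.37748 (2026).
2. G. R. Bitran and A. C. Hax, "Disaggregation and Resource Allocation Using Convex Knapsack Problems with Bounded Variables", Technical Report 175, Operations Research Center, M.I.T., 1980; *Management Science* 27, 431–441 (1981).
3. S. Bubeck, "Convex Optimization: Algorithms and Complexity", *Foundations and Trends in Machine Learning* 8, 231–357 (2015).
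4. J. V. Burke and J. J. Moré, "On the Identification of Active Constraints", *SIAM Journal on Numerical Analysis* 25, 1197–1211 (1988).
5. K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", *Journal of the ACM* 42, 488–499 (1995).
6. B. Cui, H. Li, and X. Miao, "Extending Tardos's Theorem to Separable Convex Quadratic Programming", arXiv:2610.07465 (2026).
7. L. Forzani and D. Maldonado, "On Geometric Characterizations for Monge–Ampère Doubling Measures", *Journal of Mathematical Analysis and Applications* 275, 721–732 (2002).
8. B. Gärtner, "A Subexponential Algorithm for Abstract Optimization Problems", *SIAM Journal on Computing* 24, 1018–1035 (1995).
9. C. E. Gutiérrez and Q. Huang, "Geometric Properties of the Sections of Solutions to the Monge–Ampère Equation", *Transactions of the American Mathematical Society* 352, 4381–4396 (2000).
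10. D. S. Hochbaum, "Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems", *Mathematics of Operations Research* 19, 390–409 (1994).
11. M. Patriksson, "A Survey on the Continuous Nonlinear Resource Allocation Problem", *European Journal of Operational Research* 185, 1–46 (2008).
12. R. Pollack and M.-F. Roy, "On the Number of Cells Defined by a Set of Polynomials", *Comptes Rendus de l'Académie des Sciences, Paris* 316, 573–577 (1993).
13. T. J. Rivlin, *Chebyshev Polynomials*, second edition, Wiley, New York, 1990.
14. S. A. Vavasis and Y. Ye, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix", *Mathematical Programming* 74, 79–120 (1996).
15. L. A. Végh, "A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives", *SIAM Journal on Computing* 45, 1729–1761 (2016); arXiv:1110.4882.
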